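# Missing Donors: Synthetic Blips for Treatments That Are Never Assigned Exogenously

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthetic blips method recovers unit-specific outcomes under every sequence of $A$ treatments, provided each treatment has a set of donors who received it first and non-adaptively. We ask how many donor sets the underlying model really needs. When the latent action factors have dimension $m$, the answer in the time-invariant model is $m+1$, whatever $A$ is. The other treatments may be given only in response to unobserved shocks. The result holds for generic factors under every design that uses the treatments in linearly independent ways, and $m$ donor sets do not suffice. When the donors in each set share their treatment probabilities, we give a sharp bound on the required panel length, and we determine the exact number of donor sets needed in both the time-invariant and the time-varying model. We also give a consistent estimator for the time-invariant model.

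## 1 Introduction

Many treatments are only ever given second. Salvage therapy goes to patients whose first drug failed, retention offers go to customers about to leave, and emergency credit goes to firms for which ordinary support was not enough. Nobody receives such a treatment exogenously, and the state that triggers it is often unobserved.

Agarwal, Han, Saha, Syrgkanis and Yoon (2026), henceforth AHSSY, extend synthetic controls to adaptive treatment sequences. They write a counterfactual outcome as a baseline plus a sum of *blip effects*, and learn each blip from donors whose first treatment was non-adaptive. With $A$ treatments and $T$ periods, they use $A$ treated donor sets in their linear time-invariant (LTI) model and $AT$ in their linear time-varying (LTV) model. A treatment that is only given second has no donor set. The problem already arises in their application, where two of fifteen sets are empty and the corresponding blips are reported as unidentified.

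Their model, however, contains a restriction that their recursion does not use: each treatment acts through one latent vector in $\mathbb R^m$, which is the same at every date and lag. We ask how many donor sets are needed once this is taken into account. The key idea is that $m$ donor sets absorb the unknown dynamics. One more set can then be compared with a synthetic copy of itself, built from the others and their lags, and the comparison reveals the factors of the treatments that donors switched to.

The main difficulty is that the analyst does not choose the switching behavior, so the comparisons made at different dates might be redundant. We prove that, for generic factors, redundancy cannot persist unless the treatments are used collinearly. Table 1 summarizes the results.

Section 2 presents the models. Section 3 contains the identification results, Section 4 treats estimation, and Section 5 concludes. All proofs are in the Appendix.

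### 1.1 Related Work

**Panel data methods.** Synthetic controls (Abadie et al., 2010) were extended to many static treatments by Agarwal et al. (2020). Squires et al. (2022) regress across actions, which requires unconfounded observations of the target action in some contexts. AHSSY, the closest work, supply our models and donor conditions. We know of no earlier identification result for their models with empty donor sets.

| Model and design | AHSSY | This paper |
|---|---|---|
| LTI, any non-collinear design, $T$ large | $A$ | $m+1$ |
| LTI, generic common protocol | $A$ | $m+\lceil (A-m)/T\rceil$ |
| LTV, generic common protocol | $AT$ | $\max\{mT,\ \lceil (A-m)/T+m(T+1)/2\rceil\}$ |

*Table 1: Number of treated donor sets. The last column is necessary and sufficient under the conditions of Theorems I.1, I.2 and V.1.*

**Instrumental variables.** Donor membership acts as an instrument for later treatments, as randomization does in Robins (1994). Cellini et al. (2010), Ferman and Tecchio (2023) and Angrist et al. (2025) recover the dynamic effects of one treatment recursively from one source of exogenous variation. Identification with fewer instruments than treatments has been obtained from covariate-dependent first stages (Caetano and Escanciano, 2021) and from sparsity (Pfister and Peters, 2022). We need neither. C. Harris (2022) uses a low-rank restriction across outcomes to study unobserved components of a treatment.

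**Bilinear identification.** Eliminating an unknown filter by comparing channels is the cross-relation idea of Xu et al. (1995). Li et al. (2015) and Kech and Krahmer (2016) show that parameter counts govern blind deconvolution in *generic* subspaces. Our generic-protocol results are of that kind, whereas our main theorems cover *every* design.

Their geometric antecedent is the nondegeneracy of a general hyperplane section of a nondegenerate variety (J. Harris, 1992, Lecture 18). We need a finite-order, matrix-valued analogue. Our proof combines perturbation at a point of maximal rank, as in Flanders (1962), with a stabilizer argument inspired by linear Kneser theorems (Hou et al., 2002).

### 1.2 Setting and Notation

**Notation.** We write $[A]=\{1,\dots,A\}$, $e_a$ for a coordinate vector, and $\operatorname{row}W$ for the row space of $W$. "Almost every" (a.e.) refers to Lebesgue measure. A sequence $(M_t)$ is identified with the series $M(z)=\sum_tM_tz^t$.

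**Setup.** Units $n\in[N]$ are observed at dates $t=0,\dots,T-1$. Unit $n$ takes action $D_{n,t}\in\{0\}\cup[A]$, where $0$ is control. Its potential outcome under $\bar d^t=(d_0,\dots,d_t)$ is $Y_{n,t}^{(\bar d^t)}$, and we observe $Y_{n,t}=Y_{n,t}^{(\bar D_n^t)}$.

**Goal.** We want $\mathbb E[Y_{n,t}^{(\bar d^t)}\mid\mathcal{LF}]$ for all $n$, $t$ and $\bar d^t$, where $\mathcal{LF}$ collects the latent factors.

## 2 Latent Factor Models with Missing Donor Sets

**Assumption I.1 (LTI factor model).** For a known $m$ with $1\le m<A$,
$$
Y_{n,t}^{(\bar d^t)}=v_n^\top\beta_t+\sum_{\ell=0}^t v_n^\top\Psi_{t-\ell}\,w_{d_\ell}+\varepsilon_{n,t}^{(\bar d^t)},\qquad \mathbb E[\varepsilon_{n,t}^{(\bar d^t)}\mid\mathcal{LF}]=0,
$$
where $v_n,\beta_t\in\mathbb R^k$, $\Psi_t\in\mathbb R^{k\times m}$, $w_a\in\mathbb R^m$ and $w_0=0$.

**Assumption V.1 (LTV factor model).** The same holds with $\Psi_{t,\ell}$ in place of $\Psi_{t-\ell}$.

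Write $W=[w_1,\dots,w_A]$, with rows $u_1,\dots,u_m\in\mathbb R^A$. The lag-$t$ blip of treatment $a$ is $v_n^\top\Psi_tw_a$. The number of lags is unrestricted.

The models of AHSSY take this form after one chooses coordinates on the span of their unit factors and subtracts the control factor from every action factor. They also tie $\beta_t$ to $\Psi$, whereas we leave the baseline free. Our positive results therefore apply to their models, and our lower bounds refer to a free baseline.

**Donor sets.** The set $\mathcal I^0$ stays in control throughout. In the LTI model there are $s<A$ treated donor sets $\mathcal I^1,\dots,\mathcal I^s$, with $D_{j,0}=a$ for $j\in\mathcal I^a$. Their later actions are arbitrary. We call treatments $s+1,\dots,A$ *second-line*.

**Assumption 2 (Donors).** For every donor set $\mathcal I^a$:

1. The noise $\varepsilon_{j,t}$ along a donor's realized path satisfies $\mathbb E[\varepsilon_{j,t}\mid\mathcal{LF},j\in\mathcal I^a]=0$.
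2. The matrix $\Sigma_a=|\mathcal I^a|^{-1}\sum_{j\in\mathcal I^a}v_jv_j^\top$ is positive definite.

AHSSY derive the first condition from their donor definition and their sequential exogeneity of blips. The second is their well-supported condition. The noise may be correlated with every action after the first. From now on, expectations for a donor condition on $\mathcal{LF}$ and on its membership.

**Donor moments.** For identification we treat the $v_n$ as known up to a basis, which is the same as knowing the synthetic weights. Section 4 estimates them. The control set identifies $\beta_t$. For $x\in\mathbb R^A$, with the convention $x_0=0$, define
$$
\mu_{a,t}=\frac1{|\mathcal I^a|}\sum_{j\in\mathcal I^a}v_j\,\mathbb E[Y_{j,t}-v_j^\top\beta_t],\qquad
G_{a,t}(x)=\frac1{|\mathcal I^a|}\sum_{j\in\mathcal I^a}v_jv_j^\top\,\mathbb E[x_{D_{j,t}}].
$$
Each $G_{a,t}(x)$ is symmetric and linear in $x$, and $G_{a,0}(x)=x_a\Sigma_a$. We call the collection $(G_{a,t})$ the *design*. With $\psi_{i,t}$ the $i$th column of $\Psi_t$, Assumptions I.1 and 2 give
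$$
\mu_{a,t}=\sum_{\ell=0}^t\sum_{i=1}^mG_{a,\ell}(u_i)\,\psi_{i,t-\ell},\qquad a\in[s],\ t<T. \tag{2.1}
$$

The blips are *identified* if every solution $(W',\Psi')$ of (2.1), of the same dimensions, has $\Psi_t'W'=\Psi_tW$ for all $t<T$. All target parameters are then determined. The competing solution is not required to be generic.

**Definition 1 (Spanning time).** The spanning time $\tau\in\{1,2,\dots,\infty\}$ is the least $t$ for which $x\mapsto(G_{a,\ell}(x))_{a\in[s],\,\ell\le t}$ is injective.

Thus $\tau<\infty$ says only that the treatments are not used collinearly. It holds, for example, if each second-line treatment first enters the design at a date of its own.

### 2.1 Limitations of Existing Approaches

The recursion of AHSSY subtracts the blips of a donor's later treatments from its outcome. Once a donor takes a second-line treatment, the blip to be subtracted is unavailable, so even the lagged effects of first-line treatments are lost. Linear instrumental variables do not help either, since (2.1) has $skT$ equations for $AkT$ blip coefficients.

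## 3 Identification: Shared Action Factors

### 3.1 Arbitrary Designs

We first illustrate the idea with $m=k=1$, $s=2$, $A=3$ and $T=2$, taking $v_n=1$ and $\Psi_0=1$. At date 1, a donor in $\mathcal I^a$ moves to treatment 3 with probability $\pi_a$, in response to unobserved shocks, and otherwise returns to control. Then
$$
\mu_{a,0}=w_a,\qquad \mu_{a,1}=\Psi_1w_a+\pi_aw_3 .
$$
One donor set cannot separate the carryover $\Psi_1$ from the second-line effect $w_3$. Two sets can:
$$
w_3=\frac{\mu_{2,0}\,\mu_{1,1}-\mu_{1,0}\,\mu_{2,1}}{\mu_{2,0}\,\pi_1-\mu_{1,0}\,\pi_2}. \tag{3.1}
$$
If treatment 3 is used at all, the denominator is nonzero for a.e. $W$.

The next theorem shows that this is the general situation. Write $r=s-m$ for the number of spare donor sets.

**Theorem I.1.** *Let Assumptions I.1 and 2 hold, and fix any design.*

*(i) If $s\ge m+1$ and*
$$
T\ \ge\ 1+\tau\Big\lceil\frac{A-s}{r}\Big\rceil+m(A-m), \tag{3.2}
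$$
*then the blips of all $A$ treatments are identified for a.e. $(W,\Psi)$.*

*(ii) If $s\le m$ or $\tau\ge T$, then for a.e. $(W,\Psi)$ they are not identified.*

**Interpretation of identification result.** A long enough panel identifies every counterfactual if and only if there are $m+1$ treated donor sets and the treatments are not used collinearly. Every donor may follow its own adaptive policy. If treatments differ only in an unknown intensity ($m=1$), two exogenous first treatments suffice for any number of others.

### 3.2 Common Protocols and the Length of the Panel

We say that donors follow a *common protocol* if $\mathbb P(D_{j,t}=b)$ is the same for all $j\in\mathcal I^a$. Realized actions may still respond to each donor's shocks. Let $P_t\in\mathbb R^{A\times s}$ hold this probability in entry $(b,a)$, and let $R_t\in\mathbb R^{k\times s}$ have columns $\Sigma_a^{-1}\mu_{a,t}$. Then (2.1) becomes
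$$
R(z)\equiv\Psi(z)\,W\,P(z)\pmod{z^T}. \tag{3.3}
$$

**Theorem I.2.** *Let Assumptions I.1 and 2 hold with a common protocol and $s\ge m+1$. Let $\Psi$ be any sequence with $\operatorname{rank}\Psi_0=m$.*

*(i) For every protocol and a.e. $W$, the blips are identified once*
$$
T\ \ge\ T^*:=1+\tau\Big\lceil\frac{\min\{s,A-s\}}{r}\Big\rceil .
$$
*In that case the action factors are obtained from a linear system:*
$$
\operatorname{row}W=\{x\in\mathbb R^A:\ x^\top P(z)\equiv c(z)^\top R(z)\ (\mathrm{mod}\ z^T)\text{ for some }c\in\mathbb R[z]^k\}. \tag{3.4}
$$

*(ii) For all $m<s<A\le2s$ and $\tau\ge1$, there is a protocol with spanning time $\tau$ under which identification fails for a.e. $W$ whenever $T<T^*$.*

*(iii) For a.e. protocol and a.e. $W$, the blips are identified if and only if $rT\ge A-m$.*

So $1+\tau\lceil s/r\rceil$ periods always suffice, and no smaller function of $(s,m,\tau)$ does. When $s\ge2m$ this is $2\tau+1$ periods, while $\tau+1$ are needed merely to see the treatments vary. Since the later $\Psi_t$ are arbitrary, the theorem covers fixed-lag models and linear dynamical systems.

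### 3.3 The Time-Varying Model

In the LTV model, the $s$ treated donor sets correspond to distinct pairs $(\ell,a)$, and $s\ge A$ is allowed. The donors of a pair stay in control before date $\ell$ and take treatment $a$ at $\ell$. Under a common protocol, their column of $P_t$ is zero for $t<\ell$, equals $e_a$ at $t=\ell$, and is unrestricted afterwards. The moment equations are
$$
R_t=\sum_{\ell\le t}\Psi_{t,\ell}WP_\ell,
$$
and identification now refers to all products $\Psi_{t,\ell}W$. Let $\bar R_t$ stack $R_0,\dots,R_t$ vertically, and put $K_t=\ker\bar R_t\subseteq\mathbb R^s$.

**Theorem V.1.** *Let Assumptions V.1 and 2 hold with a common protocol. Suppose $W$ and every $\Psi_{t,t}$ have rank $m$.*

*(i) The blips are identified if and only if*
$$
\operatorname{rank}\bar R_{T-1}=mT\qquad\text{and}\qquad\dim\sum_{t<T}P_tK_t=A-m .
$$
*In that case $\ker W=\sum_{t<T}P_tK_t$.*

*(ii) Identification requires*
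$$
s\ \ge\ s^*:=\max\Big\{mT,\ \Big\lceil\frac{A-m}{T}+\frac{m(T+1)}2\Big\rceil\Big\}.
$$
*Some choice of $s^*$ pairs gives identification for a.e. protocol and a.e. $W$.*

A vector in $K_t$ is a contrast of donor sets that shows no effect through date $t$. Part (i) says that its mix of treatments at date $t$ must have zero latent content. By part (ii), $mT$ donor sets can support up to $m+mT(T-1)/2$ treatments.

In the application of AHSSY, all three treatments have donors at the first date, and the first two have donors at every date. Under the hypotheses of Theorem V.1, their two missing blips are therefore identified whenever $w_1,w_2$ span $\mathbb R^m$. We have not tested these conditions on their data.

### 3.4 Discussion: Complexity and Genericity

**Donor sample complexity.** Assumption 2 requires at least $k$ units in each set. Theorem I.1 thus lowers the requirement from $kA$ to $k(m+1)$ treated donors, at the price of a longer panel.

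We do not claim that (3.2) is sharp, although its last term cannot be dropped. When $k=r=1$ and $T\ge m$, the blips have $mT+m(A-m)$ free parameters and there are only $(m+1)T$ moments.

**Scope of the lower bounds.** Under a common protocol, two solutions of the moment equations give every donor the same mean outcomes. Given a competing solution, define its noise as the residual along the realized path, and use that noise for all counterfactual paths. If membership is determined by the latent factors, this model satisfies our assumptions and generates exactly the same donor data. No other statistic of those data can then restore identification.

With unit-specific protocols, nonlinear functions of $v_j$ may provide further instruments. Theorem I.1(ii) then concerns only the moments (2.1).

**Genericity.** The exceptional null set depends on the design, and (3.1) shows that it cannot be removed. A behavioral model linking the design to $W$ could land in it, for instance if $\pi_a$ were proportional to $w_a$ in (3.1). In the setting of Theorem I.2, a failure of this kind is visible in the moments, because the space in (3.4) then has dimension greater than $m$.

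## 4 Estimation: The `SBE-GMM` Algorithm

We work in the LTI model with an arbitrary design. As in AHSSY, the unit factors are learned from covariates.

**Assumption 3 (Covariates and sampling).** The dimensions $A,m,k,s,T$ and the parameters $\beta,\Psi,W$ are fixed as $N,p\to\infty$. Conditional on the latent factors and memberships:

1. We observe $X_n=\Lambda v_n+\xi_n\in\mathbb R^p$, normalized so that $\Lambda^\top\Lambda=pI_k$. The entries of $\xi_1,\dots,\xi_N$ are independent, centered and uniformly sub-Gaussian.
2. Donors' action and noise trajectories are independent across units, and $\|v_n\|$ and $\mathbb E\varepsilon_{j,t}^2$ are uniformly bounded.
3. Each donor set contains at least a fixed fraction of the units. The design converges, and every $\Sigma_a$, including $\Sigma_0$, has a positive definite limit.

### 4.1 The Algorithm

Normalize $W=[I_m,B]$, and let $\theta=(B,\Psi)$ range over a closed Euclidean ball $\Theta$ centered at zero.

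**Step 1: Estimate unit factors.** Let $\hat U$ hold the top $k$ left singular vectors of $[X_1,\dots,X_N]$, and set $\hat v_n=p^{-1/2}\hat U^\top X_n$.

**Step 2: Estimate baselines.** Regress $Y_{j,t}$ on $\hat v_j$ over $\mathcal I^0$ to obtain $\hat\beta_t$.

**Step 3: Estimate all blips jointly.** Let $\hat\theta$ be a global minimizer over $\Theta$ of $\sum_{a,t}\|\hat g_{a,t}(\theta)\|^2$, where
$$
\hat g_{a,t}(\theta)=\frac1{|\mathcal I^a|}\sum_{j\in\mathcal I^a}\hat v_j\Big(Y_{j,t}-\hat v_j^\top\hat\beta_t-\sum_{\ell\le t}\hat v_j^\top\Psi_{t-\ell}w_{D_{j,\ell}}\Big).
$$

**Step 4: Estimate the target.** Set $\hat Y_{n,t}^{(\bar d^t)}=\hat v_n^\top\big(\hat\beta_t+\sum_{\ell\le t}\hat\Psi_{t-\ell}\hat w_{d_\ell}\big)$.

### 4.2 Consistency of the `SBE-GMM` Estimator

**Theorem I.3.** *Let Assumptions I.1, 2 and 3 hold, and let the limiting design satisfy the hypotheses of Theorem I.1(i). For a.e. true $\theta\in\Theta$ and every unit $n$,*
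$$
\max_{t,\,\bar d^t}\Big|\hat Y_{n,t}^{(\bar d^t)}-\mathbb E\big[Y_{n,t}^{(\bar d^t)}\mid\mathcal{LF}\big]\Big|=O_p\big(N^{-1/2}+p^{-1/2}\big).
$$

Given Theorem I.1, this follows from standard arguments for principal components (Bai and Ng, 2002) and minimum distance estimation. The constant depends on the design and on $\theta$, and it can be large near the exceptional set.

## 5 Conclusion

In the synthetic blips model, the number of exogenous donor sets needed is governed by the latent dimension of the treatments. Adaptive switching, which the original recursion has to undo, carries the information about the remaining treatments. Three questions remain open: the sharp panel length for unit-specific protocols, the time-varying model with such protocols, and inference near the exceptional set.

## Appendix A: Proofs for LTI Factor Models

### A.1 Recurring Arguments

Throughout this subsection $s>m$. Let $\mathcal O_t=\mathbb R[z]/(z^t)$. The *order* of a nonzero series is the index of its first nonzero coefficient. All dimensions are over $\mathbb R$.

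Stack the series $\sum_\ell G_{a,\ell}(x)z^\ell$, $a\in[s]$, into an $sk\times k$ matrix $G(x)$, and put
$$
H=[G(u_1),\dots,G(u_m)].
$$
Then (2.1) reads $\mu=H\psi$ over $\mathcal O_T$, where $\psi$ stacks the columns of $\Psi(z)$.

Call $W$ *regular* if its first $m$ columns are independent. Let $H_1$ be the top $mk$ rows of $H$ and $H_2$ the remaining $rk$ rows. The constant term of $H$ has blocks $W_{ia}\Sigma_a$, so $H_1$ is invertible for regular $W$. Define
$$
L=[-H_2H_1^{-1},\ I_{rk}],\qquad \Phi(x)=L\,G(x).
$$
Over each $\mathcal O_t$, the map $H$ is injective and its image is $\ker L$. The real-linear map $\Phi$ vanishes on $\operatorname{row}W$. Put
$$
\mathcal V_t=\Phi(\mathbb R^A)\bmod z^t,\qquad
\mathcal U_t=\{x:\ x_1=\dots=x_m=0,\ \Phi(x)\equiv0\bmod z^t\}.
$$
The spaces $\mathcal U_t$ decrease with $t$. The kernel of $\Phi$ modulo $z^t$ is $\operatorname{row}W\oplus\mathcal U_t$, so
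$$
\dim\mathcal U_t+\dim\mathcal V_t=A-m. \tag{A.1}
$$
Each $x$ in that kernel has a unique representation
$$
G(x)=HF=\sum_{i=1}^mG(u_i)F_i,\qquad F_i\in\mathcal O_t^{k\times k}. \tag{A.2}
$$
Here $F$ is $H_1^{-1}$ times the top $mk$ rows of $G(x)$. If $x\in\mathcal U_t$, then $F$ has zero constant term.

Call a regular $W$ *typical* if it maximizes $\dim\mathcal V_t$, among regular matrices, for every $t\le T$. The coefficients of $\Phi$ are rational in $W$. Hence typical matrices form an open set with null complement.

**Lemma A.1 (Stabilizer).** *Let $W$ be typical, $t\le T$ and $x\in\mathcal U_t$. Then $\mathcal V_tF_i\subseteq\mathcal V_t$ for each $F_i$ in (A.2).*

*Proof.* Fix $i$ and $y\in\mathbb R^A$, and replace $u_i$ by $u_i+\epsilon y$. For small $\epsilon$, the rank of $\Phi$ modulo $z^t$ is constant. Its kernel therefore contains a smooth curve $x(\epsilon)$ with $x(0)=x$. The corresponding $F(\epsilon)$ in (A.2) is also smooth. Differentiating (A.2) at $\epsilon=0$ gives
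$$
G(\dot x)=G(y)F_i+H\dot F .
$$
Multiplying by $L$ yields $\Phi(y)F_i=\Phi(\dot x)\in\mathcal V_t$. ∎

**Lemma A.2 (A multiplier of low order).** *Let $W$ be typical, $\tau<t\le T$ and $\mathcal U_t\ne0$. There is $f\in\mathcal O_t^{k\times k}$ with $\mathcal V_tf\subseteq\mathcal V_t$ whose order $\nu$ lies in $[1,\tau]$ and whose leading coefficient $f_\nu$ is not nilpotent.*

*Proof.* Take $0\ne x\in\mathcal U_t$, with $F$ as in (A.2). Each of $G(x)$ and $F$ is a left multiple of the other, so they have the same order $\nu$. We have $\nu\ge1$ because $F(0)=0$, and $\nu\le\tau$ by Definition 1.

Choose $a$ with $G_{a,\nu}(x)\neq0$, and set $f=\sum_iW_{ia}F_i$. Lemma A.1 gives $\mathcal V_tf\subseteq\mathcal V_t$. Comparing coefficients of $z^\nu$ in block $a$ of (A.2) gives
$$
f_\nu=\Sigma_a^{-1}G_{a,\nu}(x).
$$
This matrix is similar to the nonzero real symmetric matrix $\Sigma_a^{-1/2}G_{a,\nu}(x)\Sigma_a^{-1/2}$, so it is not nilpotent. ∎

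**Lemma A.3.** *Let $W$ be typical and $T_0:=1+\tau\lceil(A-s)/r\rceil\le T$. Then $\mathcal U_{T_0}=0$.*

*Proof.* Suppose not. Since $T_0>\tau$, we may take $f$ from Lemma A.2. For $m<b\le s$, the constant term of $\Phi(e_b)$ is $\Sigma_b$ in block $b$ and zero elsewhere. Consider the elements
$$
\Phi(e_b)f^i\in\mathcal V_{T_0},\qquad m<b\le s,\quad 0\le i\le\lceil(A-s)/r\rceil .
$$
Each has order $i\nu<T_0$, and its leading coefficient is $\Sigma_bf_\nu^i\ne0$, placed in block $b$. They are therefore linearly independent, and $\dim\mathcal V_{T_0}\ge r+(A-s)=A-m$. By (A.1), this contradicts $\mathcal U_{T_0}\neq0$. ∎

### A.2 Proof of Theorem I.1

**1. Verifying (i).** Fix a typical $W$. For an $m$-dimensional subspace $E\subset\mathbb R^A$ with basis $y_1,\dots,y_m$, let
$$
C(E)=\sum_iG(y_i)\,\mathcal O_T^k .
$$
This is the space of moments that $E$ can generate. It has dimension at most $mkT$, and $C(\operatorname{row}W)=\ker L$ has dimension exactly $mkT$.

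Suppose $E\ne\operatorname{row}W$, and pick $x\in E\setminus\operatorname{row}W$. By Lemma A.3, some column of $\Phi(x)$ has order at most $T_0-1$. Its multiples by $1,z,\dots,z^{T-T_0}$ are independent and lie in $L\,C(E)$. By (3.2), it follows that
$$
\dim\big(C(E)\cap\ker L\big)\le mkT-m(A-m)-1 .
$$

The subspaces $E$ range over a Grassmannian of dimension $m(A-m)$. A semialgebraic family of sets of dimension at most $d_1$, over a base of dimension $d_2$, has union of dimension at most $d_1+d_2$ (Bochnak et al., 1998, §§2.8 and 9.3). The union of these intersections is thus null in $\ker L$. Since $\psi\mapsto H\psi$ is an isomorphism onto $\ker L$, for a.e. $\Psi$ we have $\mu\notin C(E)$ for every $E\ne\operatorname{row}W$.

For such a $\Psi$, let $(W',\Psi')$ solve (2.1), and choose an $m$-dimensional $E\supseteq\operatorname{row}W'$. Then $\mu\in C(E)$, so $E=\operatorname{row}W$ and $W'=QW$ for some matrix $Q$. The pair $(W,\Psi'Q)$ also solves (2.1). Injectivity of $H$ gives $\Psi'Q=\Psi$, and hence $\Psi'_tW'=\Psi_tW$.

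The set of unidentified pairs is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.

**2. Verifying (ii).** For a.e. $\Psi$ there is $c\in\mathbb R^m$ with $\Psi_0c\ne0$. If $\tau\ge T$, some $x\ne0$ has $G(x)\equiv0\bmod z^T$. Then $(W+cx^\top,\Psi)$ gives the same moments and different blips.

If $s\le m$, then $w_1,\dots,w_s$ are independent for a.e. $W$, so the constant term of $H$ has full row rank. Replace $w_A$ by $w_A+c$. This leaves that constant term unchanged, because $A>s$. Keep $\Psi_0'=\Psi_0$ and solve (2.1) successively for $\Psi'_1,\Psi'_2,\dots$. The moments are unchanged, but the lag-0 blip of treatment $A$ differs. ∎

### A.3 Proof of Theorem I.2

Under a common protocol, $G(x)=\operatorname{diag}(\Sigma_a)\,(P^\top x\otimes I_k)$. The spaces $\mathcal U_t$ therefore do not depend on $k$ or on the $\Sigma_a$. When using Section A.1 we may take $k=1$ and $G(x)=P^\top x$. Then $\mathcal V_t\subseteq\mathcal O_t^r$ and all multipliers are scalars.

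**1. A criterion.** We claim that, for regular $W$, identification holds if and only if $\mathcal U_T=0$.

Since $\Psi_0$ has rank $m$, the matrix $\Psi(z)$ has a left inverse over $\mathcal O_T$. The right side of (3.4) is therefore $\operatorname{row}W\oplus\mathcal U_T$.

Suppose $\mathcal U_T=0$, and let $(W',\Psi')$ solve (3.3). Since $R_0$ has rank $m$, so does $\Psi'_0$. Thus $\Psi'(z)$ has a left inverse, and each row of $W'$ lies in the right side of (3.4). Hence $W'=QW$, and we conclude as in Section A.2.

Conversely, let $0\ne x\in\mathcal U_T$, so that $x^\top P=F^\top WP$ with $F(0)=0$. Then
$$
W'=W+e_1x^\top,\qquad\Psi'=\Psi\,(I_m+e_1F^\top)^{-1}
$$
solve (3.3), and $\Psi_0'W'-\Psi_0W=\Psi_0e_1x^\top\ne0$.

**2. Verifying (i).** Let $W$ be typical. Put $h=\lceil m/r\rceil$ and $T_1=1+(h+1)\tau$, so that $T^*=\min\{T_0,T_1\}$. By Lemma A.3, it remains to prove that $\mathcal U_{T_1}=0$ when $T_1\le T$.

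*Full dates.* Call $i$ *full* if every vector in $\mathbb R^r$ is the $z^i$-coefficient of some $\Phi(x)$ divisible by $z^i$. Equivalently, $\dim\mathcal U_i-\dim\mathcal U_{i+1}=r$. Date 0 is full, as the elements $\Phi(e_b)$ show. If $f\in\mathcal O_t$ has order $\nu$ and $\mathcal V_tf\subseteq\mathcal V_t$, multiplication by $f$ gives
$$
i\text{ full and }i+\nu<t\quad\Longrightarrow\quad i+\nu\text{ full}. \tag{A.3}
$$

*The directions left after date $\tau$.* Consider the algebra
$$
\mathcal S=\{f\in\mathcal O_{\tau+1}:\ \mathcal V_{\tau+1}f\subseteq\mathcal V_{\tau+1}\}.
$$
Let $\Gamma\subseteq\{0,\dots,\tau\}$ be the set of orders of its nonzero elements, and put $g=|\Gamma|-1$. The set $\Gamma$ contains 0 and is closed under sums that do not exceed $\tau$. By (A.3), all its elements are full.

The elements of $\mathcal S$ with zero constant term form a space of dimension $g$. By Lemma A.1, the linear map $x\mapsto(F_1,\dots,F_m)$ sends $\mathcal U_{\tau+1}$ into $m$ copies of that space. It is injective by Definition 1. Hence
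$$
\dim\mathcal U_{\tau+1}\le mg. \tag{A.4}
$$

Now suppose $\mathcal U_{T_1}\ne0$. Lemma A.2 gives a multiplier $f$ of $\mathcal V_{T_1}$ with order $\nu\in[1,\tau]$. Put $\Gamma^*=\Gamma+\nu\mathbb Z$. By repeated use of (A.3), every element of $\Gamma^*$ in $(\tau,(h+1)\tau]$ is full.

*Any $\tau$ consecutive integers contain at least $g$ elements of $\Gamma^*$.* Write $\tau=q\nu+b$ with $q\ge1$ and $0\le b<\nu$. Let $c$ be the number of residue classes modulo $\nu$ in $\Gamma^*$, and let $\Gamma_b=\Gamma\cap[1,b]$. Any $q\nu$ consecutive integers contain exactly $qc$ elements of $\Gamma^*$. Applied to $(b,\tau]$, this gives $g\le|\Gamma_b|+qc$.

It therefore suffices to find $|\Gamma_b|$ elements of $\Gamma^*$ in every interval $(y,y+b]$ with $y$ an integer. By periodicity we may take $0\le y<\nu$, so that $y+b\le\tau$. Let $y_0$ be the largest element of $\Gamma\cap[0,y]$. The elements of $y_0+\Gamma_b$ are at most $y+b$, so they lie in $\Gamma$. They exceed $y_0$, so by maximality they exceed $y$. This proves the claim.

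*Conclusion.* The interval $(\tau,(h+1)\tau]$ contains at least $hg$ full dates. By (A.4),
$$
\dim\mathcal U_{T_1}\le mg-rhg\le0,
$$
a contradiction. This proves (i), including (3.4).

**3. Verifying (ii).** For $a\le A-s$, let the donors in $\mathcal I^a$ take treatment $s+a$ at date $\tau$ with positive probability. Let all other actions after date 0 be control. The spanning time is $\tau$, and every $\Phi(x)$ is a series in $z^\tau$. Hence, for every regular $W$,
$$
\dim\mathcal V_T\le r\big(1+\lfloor(T-1)/\tau\rfloor\big).
$$
By (A.1), $\mathcal U_T=0$ forces $\lfloor(T-1)/\tau\rfloor\ge\lceil(A-s)/r\rceil$. Since $A\le2s$, this says $T\ge T^*$.

**4. Verifying (iii).** Necessity follows from (A.1) and $\dim\mathcal V_T\le rT$.

Suppose $rT\ge A-m$. Then the $A-s$ second-line treatments can be assigned to distinct pairs $(a,t)$ with $m<a\le s$ and $1\le t<T$. Let $\mathcal I^a$ take the assigned treatment at date $t$, and let all other actions after date 0 be control.

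With $W=[I_m,0]$ we have $H_2=0$. Each of $x_{m+1},\dots,x_A$ then appears as a coefficient of $\Phi(x)$, so $\mathcal U_T=0$. Some minor of $\Phi$ of size $A-m$ is therefore a nonzero rational function of $(W,P_1,\dots,P_{T-1})$, and it is nonzero almost everywhere. ∎

### A.4 Proof of Theorem I.3

Put $\delta=N^{-1/2}+p^{-1/2}$ and $U=\Lambda/\sqrt p$.

**1. Unit factors.** The matrix $\Lambda[v_1,\dots,v_N]$ has rank $k$, and its $k$th singular value is at least a constant times $\sqrt{pN}$. The noise matrix has operator norm $O_p(\sqrt p+\sqrt N)$ (Vershynin, 2018, Theorem 4.4.5). Wedin's (1972) theorem bounds the error in the singular subspace by a constant times the ratio of the second quantity to the first. Thus $\|\hat UO-U\|=O_p(\delta)$ for some orthogonal $O$.

The final estimates do not change when $\hat U$ is rotated, so we may take $O=I$. Then
$$
\hat v_n-v_n=(\hat U-U)^\top Uv_n+p^{-1/2}U^\top\xi_n+p^{-1/2}(\hat U-U)^\top\xi_n .
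$$
We have $\mathbb E\|U^\top\xi_n\|^2=O(1)$ and $\mathbb E\|\xi_n\|^2=O(p)$. The error is therefore $O_p(\delta)$ for each $n$, and also in root mean square over each donor set.

The Cauchy–Schwarz and Chebyshev inequalities now give $\hat\beta_t-\beta_t=O_p(\delta)$ and $\hat g(\theta)=O_p(\delta)$ at the true $\theta$. They also show that the sample design, built from $\hat v_j$ and the realized actions, converges in probability to the limiting design.

**2. Separation.** Let $M(\theta)$ be the right side of (2.1) under the limiting design. Identification is invariant under $(W,\Psi)\mapsto(QW,\Psi Q^{-1})$, so Theorem I.1 applies to a.e. $\theta$. Since $T\ge m$, the stacked $\Psi_t$ have rank $m$ for a.e. $\theta$, and the blips then determine $\theta$. Thus, for a.e. $\theta$, the equation $M(\theta')=M(\theta)$ implies $\theta'=\theta$.

The Jacobian of the polynomial map $M$ is injective almost everywhere. Otherwise the constant rank theorem would give fibers of positive dimension throughout an open set. By compactness of $\Theta$, for a.e. $\theta$ there is $c>0$ with
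$$
\|M(\theta')-M(\theta)\|\ge c\,\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta .
$$

**3. The target parameter.** The nonconstant coefficients of the polynomial $\hat g+M$ are $o_p(1)$, so its Lipschitz constant on $\Theta$ is $o_p(1)$. With probability tending to one,
$$
\tfrac c2\|\hat\theta-\theta\|\le\|\hat g(\hat\theta)-\hat g(\theta)\|\le2\|\hat g(\theta)\|=O_p(\delta).
$$
The targets for unit $n$ are finitely many polynomials in $(v_n,\beta,\theta)$, so the result follows. ∎

## Appendix B: Proof for LTV Factor Models

We prove Theorem V.1. Let $Z_t$ stack $WP_0,\dots,WP_t$. Then $\bar R_t=\bar\Psi_tZ_t$, where $\bar\Psi_t$ is block lower triangular with injective diagonal blocks. Hence $K_t=\ker Z_t$, and $\mathcal N:=\sum_tP_tK_t\subseteq\ker W$. Primes denote the same objects for a competing solution.

**1. Sufficiency in (i).** The first condition says that $Z_{T-1}$ has full row rank, so $\operatorname{rank}\bar R_t=m(t+1)$ for every $t$. Any competing $\bar\Psi'_t$ is therefore injective, and $\ker Z'_t=K_t$.

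By the second condition, $\ker W=\mathcal N\subseteq\ker W'$, so $W'=QW$ for some $Q$. The full row rank of $Z_{T-1}$ then gives $\Psi'_{t,\ell}Q=\Psi_{t,\ell}$, and the blips agree.

**2. Necessity in (i).** If $\operatorname{rank}Z_{T-1}<mT$, add to the last block row of $\bar\Psi_{T-1}$ a nonzero matrix that annihilates $Z_{T-1}$. This preserves the moments. It changes the blips, because $W$ has rank $m$.

Suppose instead that the rank is $mT$ but $\mathcal N\ne\ker W$. Choose $x\perp\mathcal N$ with $x\notin\operatorname{row}W$, and set $W'=W+\epsilon e_1x^\top$. For $\ell\le t$ we have $P_\ell K_t\subseteq P_\ell K_\ell\subseteq\mathcal N$, so $K_t\subseteq\ker Z_t'$. For small $\epsilon\neq0$, the matrix $Z'_t$ has full row rank, so equality holds.

Each $R_t$ therefore factors through $Z_t'$, which defines a competing $\Psi'$. As in Step 1, $\Psi'_{0,0}$ is injective. Thus $\Psi'_{0,0}W'$ has row space $\operatorname{row}W'\ne\operatorname{row}W$, and the blips differ.

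**3. The lower bound in (ii).** Under identification, $s\ge mT$ and $\dim K_t=s-m(t+1)$. Hence
$$
A-m\le\sum_{t<T}\dim K_t=sT-\frac{mT(T+1)}2 ,
$$
and together these give $s\ge s^*$.

**4. Attaining the bound.** It suffices to satisfy both conditions of (i) at one choice of $W$ and of *real* values for the unrestricted entries of the $P_t$. Near such a point, the $K_t$ have bases that are rational in these variables. Both conditions then hold off a proper algebraic subset, and so for a.e. valid protocol and a.e. $W$. Fix any $W$ whose first $m$ columns are independent.

*Case $A\ge mT$.* The value $s=A$ satisfies both inequalities in Step 3, so $s^*\le A$. Let all $s^*$ sets enter at date 0, with first treatments $1,\dots,s^*$. Then $\dim P_0K_0=s^*-m$, and $P_t$ is unrestricted for $t\ge1$.

At date $t\ge1$, let $P_t$ send $m$ vectors of a basis of $K_{t-1}$ to $e_1,\dots,e_m$. Let it send the other $s^*-m(t+1)$ basis vectors into $\ker W$. Then $\operatorname{rank}Z_t$ rises by $m$, and those other vectors span $K_t$. Their images can be chosen freely, so the inequality in Step 3 allows us to arrange $\mathcal N=\ker W$.

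*Case $A<mT$.* Here $s^*=mT$. Let $A$ sets enter at date 0, one for each treatment, so that $P_0K_0=\ker W$. At date $t\ge1$, add
$$
i=\max\{A,m(t+1)\}-\max\{A,mt\}\le m
$$
sets, with first treatments $1,\dots,i$. Their coordinate vectors lie in $K_{t-1}$, and $P_t$ sends them to $e_1,\dots,e_i$.

The vectors of $K_{t-1}$ supported on earlier entrants form a space of dimension $\max\{A,mt\}-mt\ge m-i$. Let $P_t$ send $m-i$ independent such vectors to $e_{i+1},\dots,e_m$. Then $\operatorname{rank}Z_t$ rises by $m$ at every date, and $mT$ sets are used in total. ∎
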